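# Spectral decomposition conditions for a doubly hyperbolic cone to be symmetric

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fischer–Burmeister function; Symmetric cones; Hyperbolicity cones; Spectral decomposition

**Abstract.** The Fischer–Burmeister function of a symmetric cone is built from the spectral decomposition. We determine how far this construction extends among the proper cones which, together with their duals, are hyperbolicity cones. If the vectors having exactly one spectral decomposition with respect to a fixed unit form a set of positive measure, then such a cone is linearly isomorphic to a symmetric cone. We also show that a self-dual hyperbolicity cone is symmetric whenever the linear combinations of pairwise orthogonal extreme vectors form a set of positive measure, and in particular whenever all its faces are self-dual in their spans. Neither result assumes homogeneity or any other symmetry.

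## 1. Introduction

Let $\mathcal K$ be a proper cone in $\mathbb V=\mathbb R^n$, that is, a closed convex pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual. Given mappings $F,G:\mathbb V\to\mathbb V$, the complementarity problem over $\mathcal K$ asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K^*,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

When $\mathcal K$ is symmetric, that is, self-dual and homogeneous, this problem can be treated with the Fischer–Burmeister (FB) function [11]

$$\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-(x+y). \tag{2}$$

Pan, Chang and Chen [21] proved that all stationary points of $\|\phi_{\rm FB}(F(\zeta),G(\zeta))\|^2$ solve (1) under a column monotonicity or Cartesian $P_0$ condition.

The square and the square root in (2) come from the spectral decomposition, which can be formulated for any proper cone. Call a nonzero vector on an extreme ray an *extreme vector*, and fix $e\in\operatorname{int}\mathcal K$. A *frame* is a set $\{c_1,\dots,c_k\}$ of extreme vectors of $\mathcal K$ such that

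$$\sum_{i=1}^k c_i=e,\qquad\text{and}\qquad \sum_{i=1}^k t_ic_i\in\mathcal K\iff t_1,\dots,t_k\ge0. \tag{3}$$

A *spectral decomposition* of $x$ is an expression $x=\sum\lambda_ic_i$ in a frame, the order of the terms being ignored. One then puts $x^2=\sum\lambda_i^2c_i$ and, for $x\in\mathcal K$, $x^{1/2}=\sum\lambda_i^{1/2}c_i$. In a Euclidean Jordan algebra with unit $e$, these are the usual notions.

Several authors have carried parts of this theory to other cones. Zhou and Chen [27] and Miao, Qi and Chen [17] gave spectral factorizations for circular cones and $p$-order cones, and Kong, Tunçel and Xiu [15] studied problem (1) over homogeneous cones. In fact every strictly convex cone has a spectral decomposition with two terms. The cones of matrix optimization have many more faces, and one would like to know which of them admit the construction (2).

We answer this question for *doubly hyperbolic* cones, by which we mean proper cones $\mathcal K$ such that both $\mathcal K$ and $\mathcal K^*$ are hyperbolicity cones (see Section 2). The name follows the term "doubly spectrahedral" of [24]. This class contains the polyhedral cones, the homogeneous cones [13], the cones of positive semidefinite matrices with a chordal sparsity pattern [12], the epigraphs of the spectral and nuclear norms [24], and all self-dual spectrahedral cones.

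Our first theorem says that if spectral decompositions define $x^2$ unambiguously on some nonempty open set, then a doubly hyperbolic cone is the cone of squares of a Euclidean Jordan algebra. Within this class, the setting of [21] is therefore the full range of the construction (2), up to a linear change of variables. This does not exclude merit functions built by other means. Our second theorem replaces the unit by an inner product: a self-dual hyperbolicity cone is either symmetric, or almost no vector is a linear combination of pairwise orthogonal extreme vectors. It follows that a hyperbolicity cone which is perfect in the sense of Barker [3] is symmetric. The polyhedral case of this consequence is known [3,4].

The closest earlier results also derive a Jordan product from a spectral property. Alfsen and Shultz [1] add conditions on pairs of pure states, such as the requirement that they generate a Euclidean ball. Barnum and Hilgert [5] add a group acting transitively on frames. Other characterizations assume homogeneity [6,8] or a gauge-reversing bijection [26]. Our hypotheses supply no automorphism of the cone, and the decomposition is required only on a set of positive measure. The main tool is Proposition 3.1, which shows that the faces of a doubly hyperbolic cone can be recognized by polynomial algebra, without inequalities.

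## 2. Preliminaries

This section collects the facts on hyperbolic polynomials and generic points that we need. We refer to [9,13,22] for the former, to [7] for semialgebraic sets, and to [8] for Euclidean Jordan algebras.

A real homogeneous polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and, for each $x\in\mathbb V$, all roots of $t\mapsto p(x-te)$ are real. These roots are the *eigenvalues* of $x$. The *cone of $p$* is the set $\mathcal K$ of vectors without negative eigenvalues, and such a set is called a *hyperbolicity cone*. By [9], $\mathcal K$ is convex, its interior is the component of $\{p\ne0\}$ containing $e$, and $e$ may be replaced by any interior point. The space $\mathcal K\cap-\mathcal K$ consists of the directions along which $p$ is constant.

A complex factor of $p$, normalized to have value $1$ at $e$, takes at $x$ the product of some eigenvalues of $x$. It is therefore real and hyperbolic, and its cone contains $\mathcal K$.

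The *minimal polynomial* of $\mathcal K$ is a hyperbolic polynomial of least degree with cone $\mathcal K$. It has no repeated factors and divides every polynomial vanishing on $\partial\mathcal K$ [14]. Each of its irreducible factors supplies the least eigenvalue on a nonempty open set, since otherwise that factor could be deleted.

For a point $x$, let $p_x$ be the nonzero homogeneous part of lowest degree of $h\mapsto p(x+h)$. Its degree is the *order* of $p$ at $x$.

**Lemma 2.1.** *Let $p$ be hyperbolic with cone $\mathcal K$, and let $x\in\mathbb V$.*

(a) *The polynomial $p_x$ is hyperbolic with respect to $e$, and its cone $\mathcal K_x$ contains $\mathcal K$. Its degree is the multiplicity of $0$ as an eigenvalue of $x$. In particular, $p(x)=0$ implies $\nabla p(x)\in\mathcal K^*\cup-\mathcal K^*$.*

(b) *If $x\in\mathcal K$, then $(\mathcal K_x)^*=\mathcal K^*\cap x^\perp$. In particular, if $x\in\partial\mathcal K$ and $\nabla p(x)\neq0$, then $\mathcal K^*\cap x^\perp$ is a ray parallel to $\nabla p(x)$.*

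**Proof.** Part (a) is [2, Lemma 3.42]. For (b), homogeneity gives $p_x(h+x)=p_x(h)$, so $\mathcal K_x\supseteq\mathcal K+\mathbb Rx$. Let $m=\deg p_x$. As $s\downarrow0$, we have $s^{-m}p(x+s(h-te))\to p_x(h-te)$. Hence the $m$ small eigenvalues of $x+sh$ are, up to $o(s)$, equal to $s$ times the eigenvalues of $h$ for $p_x$. If $h\in\operatorname{int}\mathcal K_x$, it follows that $x+sh\in\mathcal K$ for small $s>0$. Thus $\mathcal K_x$ is the closure of $\mathcal K+\mathbb Rx$, and we take duals. □

**Lemma 2.2.** *Every face of a proper hyperbolicity cone is exposed. Every nonzero face of a doubly hyperbolic cone is doubly hyperbolic in its span.*

**Proof.** Faces are exposed by [22], and they are hyperbolicity cones in their spans by [16]. Let $\mathcal F=\mathcal K\cap\xi^\perp$ with $\xi\in\mathcal K^*$, and let $q$ be hyperbolic with cone $\mathcal K^*$. By Lemma 2.1(b), the cone of $q_\xi$ is the dual of $\mathcal F$ in $\mathbb V$. So $q_\xi$ is constant along $\mathcal F^\perp$, and its restriction to $\operatorname{span}\mathcal F$ defines the dual of $\mathcal F$ in that space. □

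The next lemma is a form of known characterizations of symmetric cones; compare [20,26]. Its last step is the scaling point argument of [19].

**Lemma 2.3.** *Let $r$ be hyperbolic with cone $\Omega$, and suppose that the rational map $\iota=\nabla r/r$ satisfies $\iota\circ\iota=\mathrm{id}$. Then $\Omega$ is proper. If in addition $\Omega^*$ meets $\operatorname{int}\Omega$, then $\Omega$ is symmetric.*

**Proof.** If $r$ were constant along some $h\ne0$, then $\iota$ would take its values in $h^\perp$. Hence $\Omega$ is proper. We use two standard properties of the barrier $-\log|r|$ [13,18]. First, $\iota$ maps $\operatorname{int}\Omega$ bijectively onto $\operatorname{int}\Omega^*$. Second, $\langle\iota(\cdot),u\rangle$ is convex on $\operatorname{int}\Omega$ for every $u\in\Omega$.

By Euler's identity, the logarithmic gradient of $r(x)r(\iota(x))$ is $\iota(x)+\iota'(x)x=0$. So this product is a nonzero constant, and $r$ has no zero in $\operatorname{int}\Omega^*$. The latter set is connected and meets $\operatorname{int}\Omega$, so it lies in $\operatorname{int}\Omega$. Applying $\iota$ reverses this inclusion. Thus $\Omega^*=\Omega$.

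Let $w,u,v\in\operatorname{int}\Omega$ and $H(w)=-\iota'(w)$. The function $s\mapsto\langle\iota(w+sv),u\rangle$ is convex and tends to $0$ as $s\to\infty$, so $\langle H(w)v,u\rangle\ge0$. Therefore $H(w)$ and its inverse $H(\iota(w))$ both preserve $\Omega$.

Finally, $\langle\iota(w),u\rangle$ is the sum of the reciprocals of the eigenvalues of $w$ with respect to $u$. Hence $\langle\iota(w),u\rangle+\langle w,v\rangle$ attains a minimum over $w\in\operatorname{int}\Omega$. At a minimizer $H(w)u=v$, so $\Omega$ is homogeneous. □

From now on, unless stated otherwise, $\mathcal K$ is doubly hyperbolic, $e\in\operatorname{int}\mathcal K$, and $p,q$ are the minimal polynomials of $\mathcal K,\mathcal K^*$. Let $\Bbbk\subset\mathbb R$ be a finitely generated field containing the coordinates of $e$ and the coefficients of $p$, $q$ and the irreducible factors of $p$.

Let $\Gamma$ be the group of field automorphisms of $\mathbb C$ fixing $\Bbbk$ pointwise. It contains complex conjugation. It acts on vectors, subspaces and polynomials through coordinates and coefficients, and we write the action as $x\mapsto x^\sigma$. The inner product is extended bilinearly to $\mathbb C^n$.

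A vector $x\in\mathbb V$ is *generic* if its coordinates are algebraically independent over $\Bbbk$. A real zero $z$ of $p$ is a *generic zero* if $\Bbbk(z)$ has transcendence degree $n-1$ over $\Bbbk$. Every isomorphism between finitely generated subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$. Together with elementary field theory, this gives the following facts.

(i) Almost every vector is generic, and any two generic vectors are conjugate under $\Gamma$.

(ii) A generic $x$ has distinct eigenvalues. If $g$ is an irreducible factor of $p$, then $g(x-te)$ is irreducible in $\Bbbk(x)[t]$. So the stabilizer $\Gamma_x$ permutes its roots transitively.

(iii) A generic zero $z$ belongs to exactly one irreducible factor of $p$, and $\nabla p(z)\ne0$. Any two generic zeros of the same factor are conjugate under $\Gamma$. The nongeneric zeros lie in countably many algebraic sets of dimension at most $n-2$.

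(iv) If $\lambda$ is an eigenvalue of a generic $x$, then $x-\lambda e$ is a generic zero. By continuity of roots, the generic zeros of a factor are dense among its real zeros.

## 3. Main results

An element of $\Gamma$ need not preserve inequalities between real numbers. We first show that it nevertheless carries spans of faces to spans of faces whenever the image is real. A subspace of $\mathbb C^n$ is called *real* if it is spanned by real vectors, and we then identify it with its set of real points.

For a subspace $U\subseteq\mathbb C^n$, let $m$ be the least order of $p$ at the points of $U$. Let $P(x,h)$ be the part of $p(x+h)$ of degree $m$ in $h$, and put

$$U^p:=\operatorname{span}\{\nabla_hP(x,h): x\in U,\ h\in\mathbb C^n\}.$$

Define $U^q$ in the same way. Both operations commute with $\Gamma$.

**Proposition 3.1.** *Let $\mathcal K$ be doubly hyperbolic and let $U$ be a real subspace.*

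(a) *If $U$ is spanned by vectors of $\mathcal K$, then $U^p=\operatorname{span}(\mathcal K^*\cap U^\perp)$. If $U$ is spanned by vectors of $\mathcal K^*$, then $U^q=\operatorname{span}(\mathcal K\cap U^\perp)$.*

(b) *$U$ is the span of a face of $\mathcal K$ if and only if $(U^p)^q=U$.*

(c) *Let $\sigma\in\Gamma$. If $U$ is the span of a face and $U^\sigma$ is real, then $U^\sigma$ is the span of a face. In particular, if $c$ is an extreme vector and $c^\sigma$ is real, then one of $\pm c^\sigma$ is an extreme vector.*

**Proof.** The real points of $U$ at which the order is $m$ form a dense open subset of $U$. Let $O$ be any nonempty open part of this subset. Since $P$ is a polynomial, $U^p$ is spanned by the vectors $\nabla p_x(h)$ with $x\in O$ and $h\in\mathbb V$. For fixed $x$, these span the orthogonal complement of $\mathcal K_x\cap-\mathcal K_x$. Hence

$$U^p=\sum_{x\in O}\operatorname{span}(\mathcal K_x)^*. \tag{4}$$

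(a) If $U$ is spanned by vectors of $\mathcal K$, take $O$ in the relative interior of $U\cap\mathcal K$. Lemma 2.1(b) gives $(\mathcal K_x)^*=\mathcal K^*\cap U^\perp$ for all $x\in O$, and (4) applies. The second assertion follows by exchanging the cones.

(b) By (4) and Lemma 2.1(a), $U^p$ is spanned by vectors of $\mathcal K^*$, whatever the real subspace $U$ is. So (a) shows that $(U^p)^q$ is the span of a face of $\mathcal K$. Conversely, if $U$ is the span of a face, two applications of (a) give $(U^p)^q=U$, because that face is exposed.

(c) The identity in (b) is preserved by $\sigma$. □

The following lemma will provide the involution required in Lemma 2.3.

**Lemma 3.1.** *Let $r$ be a hyperbolic polynomial of degree $k$ with cone $\Omega$. Suppose that $c_1,\dots,c_k\in\Omega$ and $f_1,\dots,f_k\in\Omega^*$ satisfy $\langle f_i,c_j\rangle=\delta_{ij}$ and $\sum c_i\in\operatorname{int}\Omega$. Then, for all nonzero $t_1,\dots,t_k$,*

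$$\frac{\nabla r}{r}\Big(\sum_i t_ic_i\Big)=\sum_i t_i^{-1}f_i. \tag{5}$$

**Proof.** A vector $y=\sum_{i\ne j}t_ic_i$ with positive coefficients lies in $\Omega\cap f_j^\perp\subseteq\partial\Omega$. So each $t_j$ divides $r(\sum t_ic_i)$, and this polynomial equals $\kappa\, t_1\cdots t_k$ with $\kappa\neq0$. In particular $\langle\nabla r(y),c_j\rangle=\kappa\prod_{i\ne j}t_i$. Lemma 2.1(b) now gives $\nabla r(y)=\kappa f_j\prod_{i\ne j}t_i$. Thus

$$\nabla r\Big(\sum_i t_ic_i\Big)-\kappa\sum_j f_j\prod_{i\ne j}t_i$$

vanishes on the $k$ coordinate hyperplanes. Its degree is at most $k-1$, so it is zero. □

To apply this to a frame, we must show that the frame has $\deg p$ elements. The next lemma gives one inequality and describes the action of $\Gamma$. We regard a spectral decomposition as the set of pairs $\mathcal S=\{(\lambda_i,c_i)\}$.

**Lemma 3.2.** *Let $\mathcal S=\{(\lambda_i,c_i):1\le i\le k\}$ be a spectral decomposition of $x$.*

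(a) *The polynomial $\prod_i(\lambda_i-t)$ divides $p(x-te)$, and $\min_i\lambda_i$ is the least eigenvalue of $x$.*

(b) *Let $x$ be generic and $\sigma\in\Gamma$. If $x^\sigma$ is real and the set $\mathcal S^\sigma$ is invariant under complex conjugation, then $\mathcal S^\sigma$ is a spectral decomposition of $x^\sigma$.*

**Proof.** (a) By (3), the $c_i$ are linearly independent, and a nonnegative combination omitting one of them lies in $\partial\mathcal K$. So $t_1\cdots t_k$ divides $p(\sum t_ic_i)$. Now put $t_i=\lambda_i-t$. Also, $x-te\in\mathcal K$ if and only if $t\le\min_i\lambda_i$.

(b) By (a) and (ii), the $\lambda_i$ are distinct simple eigenvalues. Put

$$f_i=\frac{\nabla p(x-\lambda_ie)}{\langle\nabla p(x-\lambda_ie),e\rangle}. \tag{6}$$

Lemma 2.1(a) gives $f_i\in\mathcal K^*$. The polynomial $p$ vanishes on $\operatorname{span}\{c_j:j\ne i\}$, which contains $x-\lambda_ie$. Together with $\langle f_i,e\rangle=1$, this gives $\langle f_i,c_j\rangle=\delta_{ij}$.

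The numbers $\lambda_i^\sigma$ are distinct roots of $p(x^\sigma-te)$, so they are real. Complex conjugation therefore fixes each pair in $\mathcal S^\sigma$, and each $c_i^\sigma$ is real. The vectors $f_i^\sigma$ are given by (6) for $x^\sigma$ and $\lambda_i^\sigma$, so they lie in $\mathcal K^*$. Moreover,

$$\sum_i c_i^\sigma=e,\qquad \sum_i\lambda_i^\sigma c_i^\sigma=x^\sigma,\qquad\langle f_i^\sigma,c_j^\sigma\rangle=\delta_{ij}.$$

By Proposition 3.1(c), one of $\pm c_i^\sigma$ is an extreme vector. The last relation shows that the sign is positive and that the equivalence in (3) holds. □

We can now prove the first theorem.

**Theorem 3.1.** *Let $\mathcal K$ be doubly hyperbolic and $e\in\operatorname{int}\mathcal K$. The following statements are equivalent.*

(a) *For some inner product, $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra on $\mathbb V$ with unit $e$.*

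(b) *There is a nonempty open set in which every $x$ has a spectral decomposition, and $\sum\lambda_i^2c_i$ is the same for all spectral decompositions of $x$.*

(c) *The vectors with exactly one spectral decomposition form a set of positive measure.*

**Proof.** (a)⇒(b). Jordan frames satisfy (3), so every vector has a spectral decomposition. Conversely, let $\{c_i\}$ be any frame. Each $c_i$ is a positive multiple of a primitive idempotent, and the multiple is $1$ because $e-c_i\in\partial\mathcal K$. Then

$$\sum_{j\ne i}\operatorname{tr}(c_i\circ c_j)=\operatorname{tr}(c_i\circ(e-c_i))=0.$$

All terms are nonnegative, so $\{c_i\}$ is a Jordan frame and $\sum\lambda_i^2c_i=x\circ x$.

(b)⇒(c). The map $Q(x)=\sum\lambda_i^2c_i$ is semialgebraic on an open ball. On a smaller ball, $Q$ is differentiable and all eigenvalues are simple. Let $x=\sum\lambda_ic_i$ be a spectral decomposition of a point of this ball. The vector $x+sc_j$ decomposes in the same frame, so $Q'(x)c_j=2\lambda_jc_j$. The $\lambda_j$ are distinct by Lemma 3.2(a). Thus $e=\sum c_j$ writes $e$ as a sum of eigenvectors of $Q'(x)$ for distinct eigenvalues. Such an expression is unique.

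(c)⇒(a). Let $x$ be a generic vector with exactly one spectral decomposition $\mathcal S=\{(\lambda_i,c_i):1\le i\le k\}$. We claim that $k=\deg p$.

By the Tarski–Seidenberg theorem, the orderings of $\mathcal S$ form a finite semialgebraic set defined over $\Bbbk(x)$. Their coordinates are therefore algebraic over $\Bbbk(x)$, and the orbit $\mathcal O$ of $\mathcal S$ under $\Gamma_x$ is finite. Complex conjugation acts on $\mathcal O$. By Lemma 3.2(b) and uniqueness, its only fixed point is $\mathcal S$. In particular, $|\mathcal O|$ is odd.

For an eigenvalue $\mu$ of $x$, let $\nu(\mu)$ be the number of members of $\mathcal O$ having $\mu$ as a coefficient. Since $\mu$ is real, conjugation permutes these members. Hence

$$\nu(\mu)\text{ is odd}\iff\mu\in\{\lambda_1,\dots,\lambda_k\}. \tag{7}$$

The function $\nu$ is invariant under $\Gamma_x$. Let $g$ be an irreducible factor of $p$. By (ii) and (7), either all roots of $g(x-te)$ occur among the $\lambda_i$, or none does.

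To exclude the second case, choose a generic $x'$ whose least eigenvalue is a root of $g(x'-te)$, and choose $\sigma\in\Gamma$ with $x^\sigma=x'$. The set $\mathcal O^\sigma$ is an orbit of $\Gamma_{x'}$ and has odd size. Thus complex conjugation fixes one of its members, say $\mathcal S^\tau$, where $x^\tau=x'$. By Lemma 3.2, $\mathcal S^\tau$ is a spectral decomposition of $x'$ and contains its least eigenvalue. So $g(x'-\lambda_i^\tau e)=0$ for some $i$, and hence $g(x-\lambda_ie)=0$. All eigenvalues of $x$ therefore occur in $\mathcal S$, which proves the claim.

Lemma 3.1 now applies to $p$, the $c_i$, and the vectors $f_i$ in (6). Let $H=-\nabla^2\log|p|(e)$. This operator is positive definite, since $\langle Hv,v\rangle$ is the sum of the squared eigenvalues of $v$. Differentiating (5) at $e$ gives $Hc_i=f_i$. For the inner product $\langle H\cdot,\cdot\rangle$, the logarithmic gradient of $p$ is $\iota=H^{-1}\nabla p/p$, and so

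$$\iota\Big(\sum t_ic_i\Big)=\sum t_i^{-1}c_i.$$

Thus $\iota(e)=e$ and $\iota(\iota(x))=x$. The last identity holds on a set of positive measure, hence identically. By Lemma 2.3, $\mathcal K$ is symmetric for the new inner product. It is then the cone of squares of a Euclidean Jordan algebra [8, Theorem III.3.1]. Transporting the algebra by an automorphism of $\mathcal K$, we may take $e$ as its unit. □

Theorem 3.1 settles the question about (2). If (a) holds, then (2) is the usual FB function, $\mathcal K^*=H\mathcal K$, and (1) is a symmetric cone complementarity problem for $F$ and $H^{-1}G$. If a doubly hyperbolic cone is not linearly isomorphic to a symmetric cone, then for every choice of $e$, the square in (2) is undefined or ambiguous somewhere in every nonempty open set.

We turn to decompositions that involve no unit. An *orthogonal decomposition* of $x$ is an expression $x=\sum t_ic_i$, where the $t_i$ are real and the $c_i$ are orthonormal extreme vectors of $\mathcal K$. No uniqueness is assumed. To allow induction over faces, we work with the condition $\mathcal K\subseteq\mathcal K^*$.

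**Proposition 3.2.** *Let $\mathcal K$ be doubly hyperbolic with $\mathcal K\subseteq\mathcal K^*$. If the vectors having an orthogonal decomposition form a set of positive measure, then $\mathcal K$ is symmetric for the given inner product, and $\nabla p/p$ is an involution.*

**Proof.** We use induction on $n$, the case $n=1$ being clear. Let $n\ge2$. A vector $v$ has at most one representation

$$v=v_+-v_-,\qquad v_\pm\in\mathcal K,\qquad\langle v_+,v_-\rangle=0, \tag{8}$$

because $\mathcal K\subseteq\mathcal K^*$ forces $v_+$ to be the projection of $v$ onto $\mathcal K$. Let $E$ be the set of vectors having such a representation with $v_++v_-\in\partial\mathcal K$. It is closed, since $\|v_\pm\|\le\|v\|$.

*Step 1: a family of orthogonal decompositions.* For each $k$, the orthonormal $k$-tuples of extreme vectors form a semialgebraic set. This set is a finite union of connected semialgebraic analytic manifolds. For some $k$ and one of these manifolds $M$, the map

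$$\pi:M\times\mathbb R^k\to\mathbb V,\qquad\pi(c,t)=\sum t_ic_i,$$

has an image of positive measure. In particular $k\ge2$. By Sard's theorem and analyticity, the set $R$ where $\pi$ is a submersion is open and dense.

Let $M_0$ be the projection of $R$ to $M$. For $c\in M_0$, there is a positive vector $t$ with $(c,t)\in R$, since the derivative of $\pi$ is polynomial in $t$. Hence one positive combination of the $c_i$ lies in $\operatorname{int}\mathcal K$, and so all of them do.

Fix $j$. Let $R_j$ be the part of $R$ where $t_j<0$ and all other $t_i$ are positive. On $R_j$ put $y(c,t)=\sum_{i\ne j}t_ic_i$. This vector lies in $\mathcal K\cap c_j^\perp\subseteq\partial\mathcal K$. We claim that

$$\mathcal K\cap y(c,t)^\perp=\mathbb R_+c_j\qquad\text{for all }(c,t)\in R_j. \tag{9}$$

Indeed, $\pi(R_j)$ is open, and $v_-$ is an extreme vector for each $v$ in it. If $b\in\mathcal K\cap y(c,t)^\perp$, then $v=\pi(c,t)-\varepsilon b$ has $v_-=|t_j|c_j+\varepsilon b$. For small $\varepsilon>0$ this vector is extreme, so $b\in\mathbb R_+c_j$.

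Let $B\subset\mathbb V$ be semialgebraic of dimension at most $n-2$. By (9), $\pi(y^{-1}(B))$ has dimension at most $n-1$. Since $\pi$ is open on $R_j$, the semialgebraic set $y^{-1}(B)$ is nowhere dense. We apply this to the exceptional sets in (iii), and to the points of $y(R_j)$ that are not interior to $y(R_j)$ relative to $\partial\mathcal K$. By Baire's theorem, there is a dense subset of $R_j$ on which $y(c,t)$ is a generic zero of $p$ and has a neighborhood in $\partial\mathcal K$ contained in $y(R_j)$. We call these values $y(c,t)$ *good*.

By analyticity, some irreducible factor $r_j$ of $p$ vanishes identically on $\pi(M\times\{t_j=0\})$. Let $r$ be the product of the distinct factors among $r_1,\dots,r_k$, and let $\Omega\supseteq\mathcal K$ be its cone. At a good point $y$, Lemma 2.1(b) shows that $\nabla p(y)$, and hence $\nabla r(y)$, is a nonzero multiple of $c_j$. Since $\langle c_j,e\rangle>0$, Lemma 2.1(a) and density give

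$$c_j\in\Omega^*\qquad\text{for all }c\in M\text{ and all }j. \tag{10}$$

*Step 2: every real zero of $r$ lies in $E$.* By (iv), it suffices to consider a generic zero $z$ of some $r_j$. Take a good point $y$ for this index. Put $\xi=\nabla p(y)$, $\mathcal F=\mathcal K\cap\xi^\perp$ and $U=\operatorname{span}\mathcal F$.

All points of $\mathcal F$ near $y$ are positive combinations of orthonormal extreme vectors, and those vectors lie in the face $\mathcal F$. By Lemma 2.2 and induction, $\mathcal F$ is symmetric in $U$, and the logarithmic gradient of its minimal polynomial $\Delta$ is an involution of $U$. Extend $\Delta$ to be constant along $U^\perp$. The cone of $q_\xi$ is $\mathcal F+U^\perp$, so $\Delta$ divides $q_\xi$.

By (iii), $z=y^\sigma$ for some $\sigma\in\Gamma$. Then $\xi^\sigma=\nabla p(z)$ is a nonzero vector of $\mathcal K^*\cup-\mathcal K^*$, so $\mathcal G=\mathcal K\cap(\xi^\sigma)^\perp$ is a face contained in $\partial\mathcal K$. Proposition 3.1(a) gives

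$$\operatorname{span}\mathcal G=(\mathbb C\xi^\sigma)^q=U^\sigma\ni z.$$

The polynomial $\Delta^\sigma$ divides $q_{\xi^\sigma}$, so it is real and hyperbolic up to a scalar. Let $\Omega'$ be its cone in $U^\sigma$. Taking all duals within $U^\sigma$, we have $\mathcal G^*\subseteq\Omega'$, and therefore

$$(\Omega')^*\subseteq\mathcal G\subseteq\mathcal G^*\subseteq\Omega'.$$

The logarithmic gradient of $\Delta^\sigma$ is an involution of $U^\sigma$, because $\sigma$ preserves rational identities. By Lemma 2.3, $\Omega'$ is proper and then self-dual. Hence $\mathcal G$ is self-dual in its span. The Moreau decomposition of $z$ with respect to $\mathcal G$ shows that $z\in E$.

*Step 3: $\Omega$ is symmetric.* Let $c\in M_0$, and let all $t_i$ be nonzero. For $v=\pi(c,t)$, uniqueness in (8) gives $v_++v_-=\sum|t_i|c_i\in\operatorname{int}\mathcal K$. So $r(v)\ne0$ by Step 2. Put $u=\sum c_i$. Since $r$ is hyperbolic with respect to $u$, the roots of $s\mapsto r(\pi(c,t)-su)$ are exactly $t_1,\dots,t_k$.

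By Step 1, we can choose $c\in M_0$ so that $\nabla r(\pi(c,t))$ does not vanish identically on any hyperplane $t_j=0$. For almost every $t$, these roots are then distinct, and they are simple by Lemma 2.1(a). Thus $\deg r=k$.

By (10), Lemma 3.1 applies with $f_i=c_i$ to every $c\in M_0$. It shows that $\nabla r/r$ is an involution on a set of positive measure, hence identically. Since $u\in\Omega^*\cap\operatorname{int}\Omega$, Lemma 2.3 shows that $\Omega$ is symmetric.

*Step 4: $\mathcal K=\Omega$.* Let $x\in\mathcal K^*$ be generic, let $\lambda$ be the least root of $r(x-te)$, and put $z=x-\lambda e$. As in Step 2, $z=y^\sigma$ for a good point $y$. The vector $\nabla p(y)$ is a multiple of an extreme vector of $\mathcal K$. By Proposition 3.1(c), some nonzero multiple $f$ of $\nabla p(z)$ lies in $\mathcal K$. Euler's identity gives $\langle f,z\rangle=0$, so

$$\lambda=\frac{\langle f,x\rangle}{\langle f,e\rangle}\ge0.$$

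Thus $x\in\Omega$, and by density $\mathcal K^*\subseteq\Omega$. It follows that $\Omega=\Omega^*\subseteq\mathcal K\subseteq\Omega$. By minimality, $p$ is a scalar multiple of $r$. This completes the induction. □

**Theorem 3.2.** *Let $\mathcal K$ be a self-dual hyperbolicity cone. The following statements are equivalent.*

(a) *$\mathcal K$ is symmetric.*

(b) *Every face of $\mathcal K$ is self-dual in its span.*

(c) *The vectors having an orthogonal decomposition form a set of positive measure.*

**Proof.** The cone is doubly hyperbolic, so (c)⇒(a) follows from Proposition 3.2.

(a)⇒(b). By [8], $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra with the given inner product. Each element of $\mathcal K$ is therefore a nonnegative combination of orthonormal extreme vectors. This property passes to faces, and Proposition 3.2 applies to each nonzero face.

(b)⇒(c). We show by induction on $n$ that every $x\in\mathcal K$ is a nonnegative combination of orthonormal extreme vectors. This is clear for $n=1$. For $n\ge2$, it holds on $\partial\mathcal K$ by induction.

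Let $x$ be an interior point and let $y$ be a nearest boundary point. Then $b=x-y$ lies in $\mathcal K^*\cap y^\perp$. We have $y\ne0$, since a pointed cone in dimension at least $2$ contains no ball through the origin. So $y$ and $b$ are orthogonal vectors in $\partial\mathcal K$, and both have the required decompositions. All inner products of vectors in $\mathcal K$ are nonnegative, so every term of the first decomposition is orthogonal to every term of the second. Their sum decomposes $x$. □

Four examples show the role of the hypotheses.

1. *One-sided hyperbolicity is not enough in Theorem 3.1.* The irreducible cubic $(x_0^2-x_1^2)(2x_0-x_1)-x_0x_2^2$ is hyperbolic with respect to $(1,0,0)$. Its cone lies over a smooth strictly convex oval. In this cone and in its dual, every $x\notin\mathbb Re$ has exactly one spectral decomposition, which lies in the plane spanned by $x$ and $e$. Neither cone is linearly isomorphic to a symmetric cone.

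2. *Uniqueness cannot be dropped from Theorem 3.1(c).* Let $\mathcal K=\{(s,w)\in\mathbb R^4_+\times\mathbb R^2:\|w\|\le\sum s_i\}$ and $e=(1,1,1,1,0,0)$. The dual is $\{\|w\|\le\min_i s_i\}$, so $\mathcal K$ is doubly hyperbolic. With $\delta_i$ the standard basis of $\mathbb R^4$, any unit vectors $a,b\in\mathbb R^2$ give the frame $\{(\delta_1,a),(\delta_2,-a),(\delta_3,b),(\delta_4,-b)\}$. Whenever $|s_1-s_2|$, $|s_3-s_4|$ and $\|w\|$ are the sides of a nondegenerate triangle, $(s,w)$ has two mirror-image decompositions in such frames. This happens on an open set, which is impossible in a Euclidean Jordan algebra.

3. *Hyperbolicity cannot be dropped from Theorem 3.2.* Let $\alpha,\beta>0$ with $\alpha+\beta=1$ and $\alpha\ne\beta$. The power cone $\{x_1,x_2\ge0,\ x_1^\alpha x_2^\beta\ge(\alpha^\alpha\beta^\beta)^{1/2}|x_3|\}$ is self-dual and its nontrivial faces are rays, but it is not symmetric.

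4. *Self-duality and hyperbolicity alone do not imply symmetry.* A suitable cone over a regular pentagon is self-dual [4]. See [10] for further polyhedral examples.

Theorem 3.2 is a Koecher–Vinberg theorem in which hyperbolicity and a local spectral condition take the place of homogeneity. It does not classify the remaining self-dual hyperbolicity cones, which include nonpolyhedral ones obtained from the spectral polyhedra of [23]. In particular, we do not know whether a self-dual hyperbolicity cone with an irreducible minimal polynomial must be symmetric. Proposition 3.1, together with the relation between extreme rays and algebraic boundaries in [25], may be useful for that question.
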